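# Exact normal representations of Dirichlet experiments and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet distribution is approximately normal when its concentration $N$ is large compared with the square of the dimension $d$. We ask when a family of Dirichlet distributions is *exactly* normal as a statistical experiment, and we answer the question for every parameter set. The criterion is arithmetic, and it always holds when the concentration is known. Finitely many normal coordinates suffice precisely along certain lines attached to exact covering systems of the integers. For the other bounded parameter sets that satisfy the criterion, the Le Cam distance to the nearest normal experiment on $\mathbb R^n$ decays exponentially in $n$, and no faster. When $N$ is known, the number of normal coordinates needed for accuracy $\varepsilon$ is of exact order $d\log(1/\varepsilon)$ as $\varepsilon\to0$. A bound with one more logarithm holds on the whole simplex, with no relation between $d$ and $N$.

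## 1. Introduction

Let $d\ge1$ and $\mathbb N_0=\{0,1,2,\dots\}$. For $a\in\mathbb R^{d+1}$, write $a_+=a_1+\dots+a_{d+1}$. If all the coordinates of $a$ are positive, the Dirichlet law $\mathbb P_a$ on the $d$-dimensional simplex has density
$$
\frac1{B(a)}\prod_{i=1}^{d+1}x_i^{a_i-1},\qquad B(a)=\frac{\prod_{i=1}^{d+1}\Gamma(a_i)}{\Gamma(a_+)},
$$
where $x_{d+1}=1-x_1-\dots-x_d$. We call $a_+$ the concentration. Each set $\Theta\subset(0,\infty)^{d+1}$ defines an experiment $\mathscr D(\Theta)=\{\mathbb P_a\}_{a\in\Theta}$. Its Le Cam distance to an experiment $\mathscr Q=\{\mathbb Q_a\}_{a\in\Theta}$ is
$$
\Delta(\mathscr D(\Theta),\mathscr Q)=\max\Big\{\inf_{T}\sup_{a\in\Theta}\|T\mathbb P_a-\mathbb Q_a\|,\ \inf_{T}\sup_{a\in\Theta}\|T\mathbb Q_a-\mathbb P_a\|\Big\},
$$
where $T$ ranges over Markov kernels and $\|\cdot\|$ is the total variation distance. Experiments at distance zero are called equivalent; see Torgersen (1991).

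For $n\in\mathbb N\cup\{\infty\}$, a *normal experiment on $\mathbb R^n$* is any family of Gaussian measures on $\mathbb R^n$ indexed by $\Theta$. The means and covariances may depend on $a$ in any way. Define
$$
\Delta_n(\Theta)=\inf\{\Delta(\mathscr D(\Theta),\mathscr Q):\mathscr Q\text{ is a normal experiment on }\mathbb R^n\}.
$$
This quantity is nonincreasing in $n$.

Ouimet (2022) compared $\mathbb P_a$ with the normal law on $\mathbb R^d$ that has the same mean and covariance. As the concentration grows, he bounded their total variation distance by a multiple of $d\,a_+^{-1/2}(\max_i a_i/\min_i a_i)^{1/2}$. Katsevich (2023) showed that $d^2\ll a_+$ is necessary for the accuracy of the closely related Laplace approximation of a Dirichlet posterior. These results leave open whether the error belongs to the Dirichlet experiment or only to the chosen normal law.

Our first aim (Theorem 1) is to decide, for every $\Theta$, whether $\mathscr D(\Theta)$ is equivalent to a normal experiment, and to determine how $\Delta_n(\Theta)$ behaves as $n$ grows. Our second aim is to work out the two main cases. Section 3.1 treats a known concentration, including the dependence on $d$, and Section 3.2 treats an unknown one.

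Related bounds for multinomial experiments are due to Carter (2002) and Ouimet (2021). Ray and Schmidt-Hieber (2018) found matching upper and lower rates for density estimation. In these works, the normal experiment is specified in advance and the error decays like a power of the sample size. We are not aware of an earlier classification of the present kind, or of earlier estimates of $\Delta_n(\Theta)$ as $n\to\infty$.

Several ingredients are borrowed. The expansion of a log-gamma variable as a series of exponential variables is classical (Gordon, 1994), and the exact representation for known concentration follows quickly from it. The reduction of gamma ratios to rational functions is standard for likelihood ratio statistics (Coelho and Arnold, 2019). Beebee (1994) linked exact covering systems to Gauss's multiplication formula.

The main work lies in the converse and in the rates. Our upper bound uses multipoint Gauss quadrature (Gonchar and López Lagomasino, 1978) with geometrically spaced points (Newman, 1964). It is a many-moment relative of the chi-square approximation of Liu, Tang and Zhang (2009). Our lower bounds use the device of multiplying away poles, familiar from Padé approximation (Pommerenke, 1973). They may be viewed as a quantitative counterpart of the closedness in law of the second Wiener chaos (Nourdin and Poly, 2012).

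**Remark 1.** The letters $c$ and $C$ denote positive universal constants, which may change from line to line. Subscripts such as $C_\Theta$ indicate dependence on a parameter. We write $\mathrm{Gamma}(x)$ for the gamma law with shape $x$ and scale one, $\mathrm{Exp}(x)$ for the exponential law with rate $x$, and $\gamma$ for Euler's constant.

## 2. Main result

Let $\mathcal A\subset\mathbb R^{d+1}$ be the affine hull of $\Theta$. It usually contains points with negative coordinates, and these points decide the answer. Consider the following two conditions.

**(C)** Every $a\in\mathcal A$ with $a_+\in-\mathbb N_0$ has a coordinate in $-\mathbb N_0$.

**(E)** $\mathcal A$ is a line on which $a_+$ is not constant. The nonconstant coordinates on this line have the form $a_i=(a_++b_i)/n_i$, with integers $n_i\ge1$ and $b_i<n_i$, and the residue classes $b_i+n_i\mathbb Z$ partition $\mathbb Z$.

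A partition of $\mathbb Z$ into residue classes is called an exact covering system. Under (E), each $k\in\mathbb N_0$ belongs to some $b_i+n_i\mathbb N_0$, so (E) implies (C).

**Theorem 1.** *Let $\Theta\subset(0,\infty)^{d+1}$ contain at least two points.*

*(a) If (C) fails, then $\Delta_\infty(\Theta)>0$.*

*(b) If (C) holds, then $\mathscr D(\Theta)$ is equivalent to a centered normal experiment on $\mathbb R^\infty$ with independent coordinates.*

*(c) Suppose that (E) holds. Let $q$ be the number of nonconstant coordinates and $\sigma$ the sum of the constant ones. Then $\mathscr D(\Theta)$ is equivalent to a centered normal experiment of dimension $n_0=q-1+2\sigma$, and $\Delta_n(\Theta)>0$ for $n<n_0$.*

*(d) Suppose that (C) holds and (E) fails. Then $\Delta_n(\Theta)\ge e^{-C_\Theta n}$ for all large $n$. If $\Theta$ is bounded, then also $\Delta_n(\Theta)\le e^{-c_\Theta n}$ for all large $n$.*

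**Proof of Theorem 1.** Put $\mathcal A^+=\mathcal A\cap(0,\infty)^{d+1}$ and $t=a_+$.

*Step 1: factorization.* We claim that, under (C),
$$
B(a)=e^{\ell_0(a)}\,\frac{\prod_{j=1}^{J}\Gamma(\ell_j(a))}{\prod_{l=1}^{J'}h_l(a)}\quad\text{on }\mathcal A. \tag{1}
$$
Here $\ell_0$ is affine, and the $\ell_j$ ($j\ge1$) and $h_l$ are nonconstant affine functions that are positive on $\mathcal A^+$.

This is clear if $t$ is constant on $\mathcal A$, so assume that it is not. For $k\in\mathbb N_0$, the affine space $\mathcal A\cap\{t=-k\}$ is covered by the countably many sets $\{a_i=-j\}$, $j\in\mathbb N_0$. It therefore lies in one of them. For that index $i$ we have $a_i=\lambda_it+c_i$ on $\mathcal A$, with $\lambda_i\ne0$ and $\lambda_ik-c_i\in\mathbb N_0$. A coordinate with a negative or irrational slope $\lambda_i$ can serve only finitely many $k$.

Choose $M\in\mathbb N$ such that $M\lambda_i\in\mathbb N$ for all the positive rational slopes. Up to the exponential of an affine function, Gauss's multiplication formula writes each corresponding $\Gamma(a_i)$ as a product of factors $\Gamma(t/M+\text{const})$, whose arguments are positive on $\mathcal A^+$. Likewise, it writes $\Gamma(t)$ as $\prod_{r=0}^{M-1}\Gamma((t+r)/M)$.

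Taking a large $k\equiv r\pmod M$ shows that the $r$th factor of the denominator has a partner in the numerator whose argument differs from $(t+r)/M$ by an integer. Different values of $r$ have different partners. Dividing each partner by its match gives
$$
B=e^{\ell_0}\rho(t)\prod_j\Gamma(\ell_j),
$$
where $\rho$ is a ratio of products of affine functions that are positive on $\mathcal A^+$.

Every zero of $\rho$ is simple and has the form $t=-k$. By (C), the function $B$ does not vanish identically on $\{t=-k\}$, so some remaining $\Gamma(\ell_j)$ has a pole there. Substituting
$$
\Gamma(\ell_j)=\frac{\Gamma(\ell_j+K)}{\ell_j(\ell_j+1)\cdots(\ell_j+K-1)}
$$
with $K$ large cancels all the zeros of $\rho$. This proves (1).

*Step 2: the representation.* Consider independent observations $\mathrm{Gamma}(\ell_j(a))$, $1\le j\le J$, and $\mathrm{Exp}(h_l(a))$, $1\le l\le J'$. Both this experiment and $\mathscr D(\mathcal A^+)$ are exponential families with natural parameter $a\in\mathcal A^+$. By (1), their log-normalizers differ by an affine function. Their natural sufficient statistics therefore have the same laws, up to a fixed translation, and the two experiments are equivalent.

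An $\mathrm{Exp}(h)$ observation is equivalent to $Y\sim\mathrm{Normal}_2(0,h^{-1}I_2)$, through the sufficient statistic $\|Y\|_2^2/2$. Next, let $E_k\sim\mathrm{Exp}(x+k)$, $k\in\mathbb N_0$, be independent. The series
$$
S=-\gamma+\sum_{k\ge0}\Big(\frac1{k+1}-E_k\Big) \tag{2}
$$
converges almost surely. By the Weierstrass product, $\mathbb Ee^{zS}=\Gamma(x+z)/\Gamma(x)$ for $z>-x$, so $e^S\sim\mathrm{Gamma}(x)$.

The likelihood ratio of $x'$ to $x$ based on the first $k$ observations converges to $e^{(x'-x)S}\Gamma(x)/\Gamma(x')$, which has mean one. Thus $S$ is sufficient, and a $\mathrm{Gamma}(x)$ observation is equivalent to the sequence $(E_k)$. This proves (b). If $J=0$, the normal experiment obtained has dimension $2J'$.

*Step 3: $J=0$ if and only if (E) holds.* By (1), $J=0$ means that $B$ has only finitely many polar hyperplanes in $\mathcal A$. Suppose that this is so. For each nonconstant coordinate, all but finitely many of the hyperplanes $\{a_i=-j\}$ must then have the form $\{t=-k\}$. Hence $a_i=(t+b_i)/n_i$ with $n_i\in\mathbb N$ and $b_i\in\mathbb Z$, and $\mathcal A$ is a line.

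The order of the pole at $t=-k$, for $k\in\mathbb N_0$, is
$$
\#\{i:k\in b_i+n_i\mathbb N_0\}-1.
$$
It vanishes for large $k$, so the classes partition $\mathbb Z$. It is nonnegative by (C), which forces $b_i<n_i$. Conversely, under (E) the same formula shows that there are only finitely many poles.

In this case Stirling's formula gives
$$
\log B=\text{const}\cdot t-\Big(\sigma+\frac{q-1}2\Big)\log t+O(1),\qquad t\to\infty.
$$
Comparison with (1) yields $2J'=n_0$.

*Step 4: lower bounds.* We use Lemma 4, which involves only finitely many parameter values. On a finite parameter set, an experiment on $\mathbb R^\infty$ is the Le Cam limit of its finite-dimensional marginals, by martingale convergence. It therefore suffices to consider finite $n$.

Let $a^*$ be the base point of Appendix B. If (C) fails at some point, then $B$ has a zero on the line joining $a^*$ to that point. Lemma 4, applied to a small interval around this zero, would give a negative number of eigenvalues. So no normal experiment is within $\varepsilon_0$ of $\mathscr D(\Theta)$, where $\varepsilon_0>0$ does not depend on $n$. This proves (a).

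Under (E), there are $J'$ poles, counted with multiplicity. Lemma 4 gives $n\ge2J'$ when $\varepsilon$ is small, which completes (c).

In case (d), choose a line through $a^*$ on which $\ell_1$ is not constant. By (1), $B$ has no zero on this line, and it has at least $c_\Theta L$ poles within distance $L$ of $a^*$ when $L$ is large. Lemma 4 then gives $n\ge c_\Theta\log(1/\varepsilon)$ for every normal experiment within a sufficiently small distance $\varepsilon$. This is the lower bound in (d).

*Step 5: upper bound.* If $\Theta$ is bounded, so are the $\ell_j$ on $\Theta$. Apply Lemma 2 to each gamma observation in Step 2, and recall that $\Delta$ is subadditive over independent products. For large $K$, we obtain a normal experiment of dimension at most $C_\Theta K$ at distance at most $C_\Theta K^42^{-K/2}$. This completes (d). ∎

## 3. Applications

We first quantify the case of a known concentration. We then give examples of what can happen when it is unknown.

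### 3.1. The number of normal coordinates when the concentration is known

For $N>0$, let $\Theta_N=\{a\in(0,\infty)^{d+1}:a_+=N\}$. The mean $a/N$ ranges over the whole open simplex. Let $n(\varepsilon)$ be the least $n$ such that $\Delta_n(\Theta_N)<\varepsilon$.

**Theorem 2.** *Let $d\ge1$ and $N>0$.*

*(a) $\mathscr D(\Theta_N)$ is equivalent to the observation of independent vectors*
$$
Y_{ik}\sim\mathrm{Normal}_2\big(0,(a_i+k)^{-1}I_2\big),\qquad 1\le i\le d+1,\quad k\in\mathbb N_0 .
$$

*(b) For $0<\varepsilon<1/2$ and $\Lambda=\log\{(d+1)(N+1)/\varepsilon\}$,*
$$
n(\varepsilon)\le C\,d\,\Lambda\log(2+N/\Lambda).
$$

*(c) For $0<\varepsilon\le\varepsilon_0(d,N)$,*
$$
n(\varepsilon)\ge c\,d\log(1/\varepsilon).
$$

Thus $n(\varepsilon)\asymp d\log(1/\varepsilon)$ as $\varepsilon\to0$, with universal constants. Part (b) needs neither $d^2\ll N$ nor a bound on $\max_i a_i/\min_i a_i$. We do not claim that its dependence on $N$ is sharp.

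Part (a) identifies the Dirichlet experiment with a Gaussian variance regression. The latter model was the motivation given by Ouimet (2022) for approximating the Dirichlet density.

**Proof of Theorem 2.** On $\Theta_N$ we have $B(a)=\prod_i\Gamma(a_i)/\Gamma(N)$. So $\mathscr D(\Theta_N)$ is equivalent to independent $\mathrm{Gamma}(a_i)$ observations, and (a) follows from (2). For (b), apply Lemma 2 to each of these $d+1$ observations, with $K=\lceil C\Lambda\rceil$ and $C$ large.

For (c), put $\alpha=N/(d+1)$. In Appendix B, choose the vertices with barycenter $a^*=(\alpha,\dots,\alpha)$ and so close to it that $\theta=1$ is allowed. Then $L=\log(1/\varepsilon)$. In the rest of this proof, $O(\cdot)$ may depend on $d$ and $N$.

Given a normal experiment on $\mathbb R^n$ within distance $\varepsilon$, let $v\mapsto U(v)$ be the linear map in (7). With $e_i$ the coordinate vectors, set
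$$
U_{ij}=U(e_i-e_j),\qquad U_i=\frac1d\sum_{j\ne i}U_{ij}.
$$
All the directions involved have $\ell^1$ norm $2$. Along each of them, $z\mapsto B(a^*+zv)$ has no zeros, and its negative poles are the simple poles $-(\alpha+k)$, $k\in\mathbb N_0$.

Let $K=\lfloor c_0L/2\rfloor$. By Lemma 4, the $2K+2$ largest eigenvalues of each of these matrices form pairs, and both members of the $k$th pair equal
$$
(\alpha+k)^{-1}+O\big(L^{-3}(\alpha+k)^{-2}\big),\qquad 0\le k\le K.
$$
Let $P_{ij}$ and $P_i$ be the spectral projections of $U_{ij}$ and $U_i$ for their $2K$ largest eigenvalues. The sums of these eigenvalues agree up to $O(L^{-3})$. Hence
$$
\frac1d\sum_{j\ne i}\operatorname{tr}\{(P_{ij}-P_i)U_{ij}\}
=\frac1d\sum_{j\ne i}\operatorname{tr}(P_{ij}U_{ij})-\operatorname{tr}(P_iU_i)=O(L^{-3}).
$$
Expanding in an eigenbasis of $U_{ij}$ shows that the $j$th term on the left is at least $\frac12g\|P_{ij}-P_i\|_F^2$. Here $\|\cdot\|_F$ is the Frobenius norm, and $g\ge cL^{-2}$ is the gap after the first $2K$ eigenvalues. Therefore $\|P_{ij}-P_i\|_F^2=O(L^{-1})$.

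Since $U_{ji}=-U_{ij}$, we have $P_{ij}P_{ji}=0$. It follows that the operator norm of $P_iP_j$ is $O(L^{-1/2})$ for $i\ne j$. For small $\varepsilon$, the ranges of $P_1,\dots,P_{d+1}$ are thus linearly independent, and $n\ge2K(d+1)$. ∎

### 3.2. Families with unknown concentration

**Theorem 3.** *(a) If $\Theta$ contains two distinct proportional vectors, then $\Delta_\infty(\Theta)>0$. This applies to every open set, and to the family with known mean and unknown concentration.*

*(b) For fixed $b>0$, the family $\{\mathrm{Beta}(x,b)\}_{x>0}$ is equivalent to a normal experiment if and only if $b$ is an integer. The least dimension is then $2b$.*

*(c) The family*
$$
\Big\{\mathrm{Dirichlet}\Big(x,\ x+\tfrac1{d+1},\ \dots,\ x+\tfrac d{d+1}\Big)\Big\}_{x>0}
$$
*is equivalent to a normal experiment on $\mathbb R^d$ when $d$ is even. When $d$ is odd, it is at a positive distance from the class of all normal experiments.*

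For example, $\mathrm{Dirichlet}(x,x+\frac13,x+\frac23)$ carries exactly the same information about $x$ as $\mathrm{Normal}_2(0,x^{-1}I_2)$.

**Proof of Theorem 3.** In (a), the hull $\mathcal A$ is a linear space, so it contains $-a/a_+$ for $a\in\Theta$. The coordinates of this point lie in $(-1,0)$ and sum to $-1$, so (C) fails.

In (b), the first coordinate is $a_+-b$. If $b$ is an integer, (E) holds with $q=1$ and $\sigma=b$. Otherwise (C) fails at $a_+=0$.

In (c), the coordinates are $(a_++i-d/2)/(d+1)$ for $0\le i\le d$. For even $d$, (E) holds with $q=d+1$ and $\sigma=0$. For odd $d$, no coordinate is an integer when $a_+$ is, so (C) fails. In each case, Theorem 1 gives the conclusion. ∎

## Appendix A. Compression of the gamma experiment

The first lemma is a Gauss quadrature rule for a measure that itself depends on the nodes. The dependence arises because each noncentral normal coordinate brings its own central chi-square term.

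**Lemma 1.** *Let $u_1\ge u_2\ge\dots>0$ satisfy $\sum_j u_j^2<\infty$. Let $W$ be positive and continuous on $[0,u_1]$, and let $m\ge1$. There exist $v_j\in(0,u_j]$ and $w_j>0$, $1\le j\le m$, such that the nonnegative measure*
$$
\mu_v(dy)=\frac y2\big(\#\{j\ge1:u_j>y\}-\#\{j\le m:v_j>y\}\big)\,dy,\qquad y>0,
$$
*satisfies $\int PW\,d\mu_v=\sum_{j\le m}w_jP(v_j)W(v_j)$ for every polynomial $P$ of degree less than $2m$.*

**Proof.** Let $\mathcal V=\{v:v_1\ge\dots\ge v_m,\ 0\le v_j\le u_j\}$, a compact convex set. For $v\in\mathcal V$, the measure $W\mu_v$ is nonnegative, finite and has infinite support. Its moments are continuous in $v$, and hence so are its Gauss nodes $u_1>g_1(v)>\dots>g_m(v)>0$. By Brouwer's theorem, the map $v\mapsto(\min\{g_j(v),u_j\})_{j\le m}$ has a fixed point $v\in\mathcal V$.

Suppose that $g_j>u_j$ for some $j$, and take the least such $j$. Then $j\ge2$, $v_j=u_j$ and $v_{j-1}=g_{j-1}\le u_{j-1}$. Both counts in the definition of $\mu_v$ equal $j-1$ on $(g_j,g_{j-1})$, so this interval has no mass.

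Put $\pi(y)=\prod_i(y-g_i)$. The polynomial $\pi(y)^2/\{(y-g_j)(y-g_{j-1})\}$ is nonnegative outside that interval, so its integral against $W\mu_v$ is positive. By the orthogonality of $\pi$ to polynomials of lower degree, the same integral is zero. This contradiction shows that $v_j=g_j$ for all $j$. Take $w_j$ to be the Gauss weight at $v_j$ divided by $W(v_j)$. ∎

**Lemma 2.** *For $N>0$ and an integer $K\ge2$, the experiment $\{\mathrm{Gamma}(x)\}_{0<x\le N}$ is within Le Cam distance $C(N+K)^42^{-K/2}$ of a normal experiment of dimension at most $CK\log(2+N/K)$.*

**Proof.** Let $\beta_1,\dots,\beta_m$ list the numbers $2^iK$, $0\le i\le\lceil\log_2(1+N/K)\rceil$, each repeated $K$ times. Apply Lemma 1 with $u_j=1/\lceil j/2\rceil$ and $W(y)=\prod_l(1+\beta_ly)^{-1}$. The rule integrates constants exactly, so
$$
\sum_jw_j=\int d\mu_v\le\tfrac14\sum_j u_j^2<1.
$$

Define
$$
\widetilde S=-\gamma+\sum_{j\le m}\Big\{\frac{v_j}2(1-\xi_j^2)+\sqrt{2w_j}\,\xi_j\Big\}.
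$$
If the $\xi_j$ are independent standard normal variables, then
$$
\log\mathbb Ee^{z\widetilde S}=-\gamma z+\sum_{j\le m}\Big\{\frac{zv_j-\log(1+zv_j)}2+\frac{w_jz^2}{1+zv_j}\Big\}.
$$
Use the Weierstrass product and the identity $zu-\log(1+zu)=z^2\int_0^u y(1+zy)^{-1}dy$. For $\operatorname{Re}z>0$, they give
$$
\mathcal E(z):=\log\Gamma(1+z)-\log\mathbb Ee^{z\widetilde S}
=z^2\Big\{\int\frac{\mu_v(dy)}{1+zy}-\sum_{j\le m}\frac{w_j}{1+zv_j}\Big\}. \tag{3}
$$

Let $\Pi(y)=\prod_l(1-\beta_ly)/(1+\beta_ly)$, so that $|\Pi|\le1$ on $[0,\infty)$. The rule is exact for the function
$$
y\mapsto\frac1{1+zy}\Big\{1-\Pi(y)\prod_l\frac{z-\beta_l}{z+\beta_l}\Big\},
$$
because the expression in braces vanishes at $y=-1/z$. Hence $|\mathcal E(z)|\le2|z|^2\prod_l|z-\beta_l|/|z+\beta_l|$.

Suppose that $K\le\operatorname{Re}z\le N+K$ and $|\operatorname{Im}z|\le\operatorname{Re}z$. At least $K$ of the $\beta_l$ lie in $[\operatorname{Re}z,2\operatorname{Re}z]$, and each of them contributes a factor at most $5^{-1/2}$. The other factors are at most one. In this region, therefore,
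$$
|\mathcal E(z)|\le4(N+K)^22^{-K}. \tag{4}
$$
We may assume that the right side is at most one, since the lemma is trivial otherwise.

For the parameter $x$, put $z=x+K$ and observe the independent variables
$$
E_k\sim\mathrm{Exp}(x+k)\quad(0\le k\le K),\qquad
\xi_j\sim\mathrm{Normal}\Big(\frac{z\sqrt{2w_j}}{1+zv_j},\frac1{1+zv_j}\Big)\quad(1\le j\le m).
$$
This is equivalent to a normal experiment of dimension $2K+2+m$. The law of $\xi$ is the standard normal law tilted by $e^{z\widetilde S}$, so $\widetilde S-\sum_{k=0}^KE_k$ is sufficient.

The sufficient statistic $\log\mathrm{Gamma}(x)$ has the law of $S'-\sum_{k=0}^KE_k$, where $e^{S'}\sim\mathrm{Gamma}(1+z)$ is independent of the $E_k$. Subtracting $E_0$ cannot increase total variation. It is thus enough to compare
$$
X=S'-\sum_{k=1}^KE_k\qquad\text{and}\qquad\widetilde X=\widetilde S-\sum_{k=1}^KE_k.
$$

At frequencies $|\tau|\le z$, their characteristic functions differ by at most $C(N+K)^22^{-K}$, by (3) and (4). For $|\tau|>z$, the exponential variables bound both characteristic functions in modulus by
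$$
(1+\tau^2/z^2)^{-K/2}\le2^{1-K/2}z^2/\tau^2.
$$
By Fourier inversion, the densities differ uniformly by at most $C(N+K)^32^{-K/2}$.

Finally, $e^X\sim\mathrm{Gamma}(x+1)$, so $X$ lies in $[-K,K+\log(N+1)]$ with probability at least $1-2e^{-K}$. Integrating the positive part of the difference of the densities gives the result. ∎

## Appendix B. Poles of nearby normal experiments

Fix affinely independent points $a^0,\dots,a^\nu\in\Theta$ that span $\mathcal A$, and let $a^*$ be their barycenter. Choose $\theta\in(0,1]$ such that all the vectors $(1+\theta)a^j-\theta a^i$ have positive coordinates. Let $\{\mathbb Q_a\}$ be a normal experiment on $\mathbb R^n$, $n<\infty$, within distance $\varepsilon$ of $\mathscr D(\Theta)$. Put $L=\theta\log(1/\varepsilon)$.

In this appendix, $O(\cdot)$ and the meaning of "small $\varepsilon$" may depend on the vertices, on $\theta$ and on the direction $v$ introduced below. They never depend on $n$ or on $\{\mathbb Q_a\}$.

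For small $\varepsilon$, no two of the $\mathbb Q_{a^i}$ are mutually singular, so they have the same affine support. After reducing $n$, we may assume that they are nondegenerate. Let $f_i$ and $g_i$ be the densities of $\mathbb P_{a^i}$ and $\mathbb Q_{a^i}$.

**Lemma 3.** *If $s_0,\dots,s_\nu$ are complex numbers with positive real parts and sum one, then*
$$
\int\prod_ig_i^{s_i}-\int\prod_if_i^{s_i}=O\big(\|s\|_1^2\,e^{-L/3}\big).
$$

**Proof.** Put the uniform prior on the vertices. Let $\mathsf S_f$ and $\mathsf S_g$ be the laws of the posterior vector $\pi$ in the two experiments.

A convex Lipschitz function of $\pi$ is a supremum of linear functions with bounded coefficients. Its integral is therefore the optimal Bayes utility of a bounded decision problem. Such utilities differ between the two experiments by at most $2\varepsilon$ times the bound on the utility. Every $C^2$ function $\varphi$ is a difference of two convex functions whose norms are $O(\|\varphi\|_{C^2})$, so
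$$
\int\varphi\,d(\mathsf S_f-\mathsf S_g)=O(\varepsilon\|\varphi\|_{C^2}). \tag{5}
$$

Let $\eta=\varepsilon^{1/3}$. Take a cutoff $0\le\chi\le1$ with $\|\chi\|_{C^2}=O(\eta^{-2})$ that equals one where $\min_i\pi_i\ge2\eta$ and zero where $\min_i\pi_i\le\eta$. Our choice of $\theta$ makes $\int\pi_i^{-\theta}d\mathsf S_f$ finite. Thus $\int(1-\chi)\,d\mathsf S_f=O(\eta^\theta)$, and the same bound holds for $\mathsf S_g$ by (5).

The two integrals in the lemma are $\nu+1$ times the integrals of $\prod_i\pi_i^{s_i}$, a function of modulus at most one. Apply (5) to $\chi\prod_i\pi_i^{s_i}$, whose $C^2$ norm is $O(\|s\|_1^2\eta^{-2})$. ∎

Let $v\neq0$ be a direction in $\mathcal A$ with $\|v\|_1\le2$. Let $s_i(z)$ be the barycentric coordinates of $a^*+zv$. Their real parts are positive in a fixed strip $|\operatorname{Re}z|\le x_0$. In this strip,
$$
H(z):=\int\prod_if_i^{s_i(z)}=e^{\alpha_0+\alpha_1z}B(a^*+zv) \tag{6}
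$$
for some real numbers $\alpha_0,\alpha_1$.

The function $\prod_ig_i^{s_i(z)}$ is the exponential of a quadratic polynomial whose coefficients are affine in $z$. After an affine change of variables, it is proportional to the standard normal density at $z=0$. Its precision matrix is then
$$
I+zU(v), \tag{7}
$$
where $U(v)$ is symmetric and linear in $v$. If $u_1,\dots,u_n$ are the eigenvalues of $U(v)$, Gaussian integration gives
$$
G(z):=\int\prod_ig_i^{s_i(z)}
=\exp\Big(\alpha_2+\alpha_3z+\sum_j\frac{w_jz^2}{1+zu_j}\Big)\prod_j(1+zu_j)^{-1/2}, \tag{8}
$$
with real $\alpha_2,\alpha_3$ and $w_j\ge0$.

Let $Z_0$ be the multiset of the poles of the $d+2$ gamma functions in $z\mapsto B(a^*+zv)$. These points are real, and an interval $I$ contains at most $4|I|+d+2$ of them. Let $m(p)$ be the order of the pole of $z\mapsto B(a^*+zv)$ at $p$, negative at a zero. Then $\sum_{p\in I}m(p)\le2|I|+d+1$.

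**Lemma 4.** *There is a universal constant $c_0>0$ such that the following holds for small $\varepsilon$. If the endpoints of an interval $I\subset[-c_0L,c_0L]$ are at distance at least $L^{-3}$ from $Z_0$, then*
$$
\#\{j:-1/u_j\in I\}=2\sum_{p\in I}m(p). \tag{9}
$$

**Proof.** Put $R=\delta L$, where the universal constant $\delta\le1/100$ will be chosen in Step 3. The function $D=G'/G-H'/H$ extends meromorphically to $\mathbb C$. Its poles are real and of order at most two, and
$$
\operatorname{Res}(D,p)=m(p)-\tfrac12\#\{j:-1/u_j=p\}. \tag{10}
$$

*Step 1: preliminary bounds.* By Stirling's formula, $|H(z)|\ge e^{-\pi|\operatorname{Im}z|}(2+|z|)^{-O(1)}$ in the strip. Lemma 3 then gives $G/H=1+O(e^{-L/4})$ for $|\operatorname{Re}z|\le x_0$ and $|\operatorname{Im}z|\le R+x_0$. Cauchy's estimates yield
$$
D=O(e^{-L/4})\ \text{ on }[-\mathrm iR,\mathrm iR],\qquad
\sum_j\Big(\frac{u_j^2}2+2w_j\Big)=(\log G)''(0)=O(1). \tag{11}
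$$
Since $G(0)\le1$, formula (8) also gives
$$
e^{-4R}\le|G(\mathrm iR)|\le\prod_j(1+R^2u_j^2)^{-1/4}.
$$
Let $Z$ be the multiset of those points of $Z_0$, and those points $-1/u_j$, that lie in $[-4R,4R]$. The last inequality shows that $|Z|\le\kappa R/16$ for a universal constant $\kappa\ge32$ that does not depend on $\delta$.

*Step 2: continuation away from the imaginary axis.* Put
$$
Q(z)=\prod_{p\in Z}\Big(\frac{z-p}R\Big)^2,\qquad F=QD.
$$
Then $F$ is holomorphic in $|z|<4R$. Choose a circle centered at zero, with radius in $[2R,3R]$, that stays at distance at least $1/R$ from $Z$. We have
$$
\frac{G'}G(z)=\frac{G'}G(0)+\sum_j\Big\{\frac{zu_j^2}{2(1+zu_j)}+\frac{w_jz(2+zu_j)}{(1+zu_j)^2}\Big\}.
$$
Together with (11) and the partial fraction series of $\Gamma'/\Gamma$, this gives $|D|\le R^{O(1)}$ on the circle. Consequently, $|F|\le e^{CR}$ in $|z|\le2R$. On the segment $[-\mathrm iR,\mathrm iR]$, we have $|F|\le e^{CR-L/4}$.

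The two-constants theorem (Ransford, 1995, Section 4.3) bounds $\log|F|$ in the slit disc by the average of these two boundary bounds with respect to harmonic measure. By scaling, the harmonic measure of the slit is at least a universal $\omega>0$ at points with $|z|\le R$. Hence
$$
|F(z)|\le e^{CR-\omega L/4},\qquad |z|\le R. \tag{12}
$$

*Step 3: counting residues.* Call $x\in[-R/2,R/2]$ *clear* if $|Q(x)|\ge e^{-5\kappa R}$. Consider a rectangle whose vertical sides pass through two clear points and whose horizontal sides lie at heights $\pm R/2$. Since $Z$ is real, $|Q|\ge e^{-5\kappa R}$ on its whole boundary.

Choose $\delta$ so small that (12) gives $|D|\le e^{-\omega L/8}$ there. The sum of the enclosed residues then has modulus less than $1/2$ for small $\varepsilon$. By (10), it lies in $\frac12\mathbb Z$, so it is zero. Thus (9) holds for every interval $I$ with clear endpoints. For such an interval,
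$$
\#(Z\cap I)\le8|I|+O(1). \tag{13}
$$

*Step 4: clear points are plentiful.* Let $\mathcal U$ be the union of the open intervals $I'$ with $\#(Z\cap I')>\kappa|I'|$. If $x\notin\mathcal U$, the $j$th nearest point of $Z$ is at distance at least $j/(2\kappa)$ from $x$. Therefore
$$
|Q(x)|\ge\Big(\frac{|Z|!}{(2\kappa R)^{|Z|}}\Big)^2\ge e^{-4\kappa R}. \tag{14}
$$
So every point of $[-R/2,R/2]\setminus\mathcal U$ is clear.

Let $I$ be a component of $\mathcal U$. Any compact subinterval of $I$ can be covered by intervals $I'\subset I$ as above, with overlap at most two. Hence
$$
|I|\le\frac2\kappa\,\#(Z\cap I)\le R/8.
$$
If $I$ meets $[-3R/8,3R/8]$, its endpoints are thus clear. Combining (13) with $\kappa\ge32$ gives $|I|\le|I|/2+O(1)$, so $|I|=O(1)$. Every subinterval of $[-3R/8,3R/8]$ can therefore be enlarged by $O(1)$ so as to have clear endpoints. It follows that (13) holds for all these subintervals.

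Now let $x\in[-R/4,R/4]$ be at distance at least $L^{-4}$ from $Z$. The number of points of $Z$ within distance $\ell$ of $x$ is at most $16\ell+O(1)$ if $\ell\le R/8$, and at most $\kappa\ell/2$ otherwise. So the $j$th nearest point is at distance at least $j/(2\kappa)$, except for $O(1)$ values of $j$. As in (14),
$$
|Q(x)|\ge e^{-4\kappa R}L^{-O(1)},
$$
and $x$ is clear. By (13), every subinterval of $[-R/4,R/4]$ of length $L^{-3}/2$ contains such a point.

Take $c_0=\delta/5$, and let $I$ be as in the statement. If $I$ contains no point of $Z_0$, enclose it in an interval with clear endpoints that contains none either. Otherwise, squeeze $I$ between two intervals with clear endpoints that contain the same points of $Z_0$ as $I$. In both cases, (9) follows from Step 3. ∎
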